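# A Data-Rate Theorem for Discrete-time Piecewise Affine Systems without Mode Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the data rate needed to stabilize a noiseless discrete-time piecewise affine system. The plant may be discontinuous. It is assumed to have a stabilizing feedback with a piecewise quadratic Lyapunov function that tolerates small quantization errors. The encoder knows the state and the model, and the decoder has no access to the active mode. We show that the critical rate is the decay exponent of the worst-case success probability of randomized open-loop inputs. Above this rate, a zooming strategy gives exponential convergence near the origin, and from the whole state space if one finite start-up message is allowed. Below it, Lyapunov stability is impossible. When the origin is interior to the state space, a dissipation inequality bounds the critical rate by an explicit log-determinant. This bound is arbitrarily tight for every stabilizable linear plant, and also for a family of piecewise affine plants whose modes have almost no expansion.

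## I. Introduction

A digital link in a feedback loop carries finitely many bits per step, and it is natural to ask how few are enough for stability. For linear plants, the answer is the sum of the logarithms of the moduli of the unstable eigenvalues; see the survey [1]. Convergence with a finite alphabet is obtained by zooming the quantizer [2].

For switched linear systems, sufficient data rates under slow switching have been derived in [3], [4]. If the controller observes the mode, the minimal rate is given by the worst-case growth of volumes [5]. If it does not, arbitrary switching can rule out every finite rate [6]. For nonlinear systems, data rates have been related to the number of open-loop inputs needed for the control task [7], [8], and estimated in terms of Lyapunov exponents in the smooth case [9]. For stochastic nonlinear systems, directed information determines the expected rate up to a logarithmic gap [10].

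Less is known for piecewise affine (PWA) systems, which can be discontinuous at points arbitrarily close to the equilibrium. The designs in [11], [12] use logarithmic quantizers with infinitely many levels. The closest work to ours is that of Wakaiki and Yamamoto [13]. Given a piecewise quadratic Lyapunov function, their Theorems 3.3 and 4.4 prove convergence from one of its sublevel sets, provided that the zooming quantizer is fine enough. When the state is quantized, the active mode is transmitted in addition. No lower bound on the rate is given there.

Our objective is to replace this sufficient condition by the exact threshold, under the stability assumption of [13]. We allow any causal encoder that knows the state and the model, and we count every transmitted bit. At each rate above the threshold we obtain Lyapunov stability and exponential convergence, and one finite start-up message extends the convergence to all initial states. Below the threshold, no strategy achieves Lyapunov stability.

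We also investigate how to bound the threshold. It equals the decay exponent of the success probability of randomized inputs, so every input distribution yields an upper bound. White Gaussian inputs turn a dissipation inequality into the bound $\frac12\max_i\log\det H_i$, where the size of $H_i$ is the number of inputs. No term for describing the mode appears. This bound recovers the linear data-rate theorem. It is also nearly attained by plants whose modes barely expand, so volume growth does not determine the data rate of PWA systems.

Section II formulates the problem. Section III proves the data-rate theorem, and Section IV derives the explicit bound, whose sharpness is studied in Section V. In Section VI we show that one bit per step suffices for the example of [13]. Section VII concludes the paper.

*Notation:* We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norm and its induced norm, and $|\cdot|_\infty$ and $\|\cdot\|_\infty$ for the maximum norm and its induced norm. Let $\mathbf B_r:=\{x\in\mathbb R^n:|x|_\infty\le r\}$. The cardinality of a finite set $\mathcal U$ is $\#\mathcal U$. The base of $\log$ is two, and $\log^+t:=\log\max\{1,t\}$.

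## II. Quantized Control of PWA Systems

The plant is

$$x_{k+1}=A_ix_k+B_iu_k+f_i\qquad(x_k\in\mathcal X_i),\tag{1}$$

with state $x_k\in\mathbf X\subset\mathbb R^n$ and input $u_k\in\mathbb R^m$. Here $\mathbf X$ is the union of disjoint nonempty polyhedra $\mathcal X_1,\dots,\mathcal X_s$, each given by finitely many strict or non-strict affine inequalities. Let $\mathcal S_0$ be the set of $i$ such that the closure of $\mathcal X_i$ contains the origin. As in [13], $f_i=0$ for $i\in\mathcal S_0$.

### A. Encoders and decoders

At time $k$, the encoder selects one of $N_k$ symbols as a function of $x_0,\dots,x_k$. We say that the channel has *rate* $R$ if $\sum_{t<k}\log N_t-Rk$ is bounded in $k$. A fixed alphabet of $N$ symbols thus has rate $\log N$.

At time $0$, the encoder may also send a binary *start-up word*, whose length must be bounded on bounded sets of initial states. The decoder generates $u_k$ from this word and the symbols received up to time $k$, and it has no other information. An encoder and a decoder together form a *strategy*. This setting covers both input and state quantization.

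### B. Assumption on stability

For gains $K_i\in\mathbb R^{m\times n}$ and vectors $g_i$, with $g_i=0$ for $i\in\mathcal S_0$, define

$$F_i(x):=(A_i+B_iK_i)x+f_i+B_ig_i.$$

Set $D_i:=I$ in the input quantization case and $D_i:=K_i$ in the state quantization case. For $\Delta>0$, let

$$\mathcal Y_i:=\{F_i(x)+B_iD_id:\ x\in\mathcal X_i,\ |d|_\infty\le\Delta\},\qquad \mathcal S_i:=\{j:\mathcal X_j\cap\mathcal Y_i\ne\emptyset\}.$$

The following combines Assumption 2.1 of [13] with Assumption 3.1 or 4.2 there.

**Assumption 2.1.** *In at least one of the two cases, there exist $K_i$, $g_i$, constants $\Delta,\alpha,\beta,\gamma>0$, and quadratic polynomials $V_i$, with $V_i(x)=x^\top P_ix$ and $P_i$ symmetric for $i\in\mathcal S_0$, such that $\mathcal Y_i\subset\mathbf X$ and*

$$\alpha|x|^2\le V_i(x)\le\beta|x|^2,\qquad V_j(F_i(x))-V_i(x)\le-\gamma|x|^2\tag{2}$$

*for all $i=1,\dots,s$, $j\in\mathcal S_i$, and $x\in\mathcal X_i$.*

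We put $V(x):=V_i(x)$ for $x\in\mathcal X_i$. The plant need not be continuous, invertible, or controllable.

### C. Critical data rate

For $i\in\mathcal S_0$, the inequalities of $\mathcal X_i$ with zero constant term define a cone $\mathcal C_i$. Fix $r_0>0$ so small that $\mathcal X_i\cap\mathbf B_{r_0}$ equals $\mathcal C_i\cap\mathbf B_{r_0}$ for $i\in\mathcal S_0$ and is empty otherwise. In $\mathbf B_{r_0}$, the plant coincides with the *local model*

$$x_{k+1}=A_ix_k+B_iu_k=:G(x_k,u_k)\qquad(x_k\in\mathcal C_i),\tag{3}$$

defined on $\mathcal C:=\bigcup_{i\in\mathcal S_0}\mathcal C_i$. This model is homogeneous: $G(\mu x,\mu u)=\mu G(x,u)$ for $\mu>0$.

An input sequence $\mathbf u\in\mathbb R^{mT}$ *steers $x$ into $\mathbf B_r$* if the solution of (3) from $x$ stays in $\mathcal C$ up to time $T$ and $x_T\in\mathbf B_r$. Define

$$p_T:=\sup_\nu\ \inf_{x\in\mathcal C\cap\mathbf B_1}\nu\{\mathbf u:\mathbf u\text{ steers }x\text{ into }\mathbf B_1\},\qquad R^*:=\inf_{T\ge1}\frac1T\log\frac1{p_T},\tag{4}$$

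where $\nu$ ranges over the Borel probability measures on $\mathbb R^{mT}$. Thus $p_T$ is the best success probability that can be guaranteed without any feedback. Independent concatenation gives $p_{T+T'}\ge p_Tp_{T'}$.

## III. Minimal Data Rate

### A. From random inputs to codebooks

We first collect the consequences of Assumption 2.1 that we need. Let $[x]_\eta$ be a point of $\eta\mathbb Z^n$ nearest to $x$.

**Lemma 3.1.** *Let Assumption 2.1 hold.*

*(a) There exist $c_1\ge1$ and $\vartheta\in(0,1)$ such that, for all small $\eta>0$, the feedback $u_k=K_i[x_k]_\eta+g_i$ $(x_k\in\mathcal X_i)$ keeps every solution of (1) in $\mathbf X$ and gives*

$$|x_k|_\infty\le c_1\bigl(\vartheta^k|x_0|_\infty+\sqrt\eta\bigr).\tag{5}$$

*(b) There exist $T_0$ and a finite set $\mathcal U_0\subset\mathbb R^{mT_0}$ such that each $x\in\mathcal C\cap\mathbf B_1$ is steered into $\mathbf B_{1/2}$ by a member of $\mathcal U_0$. In particular, $R^*<\infty$.*

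*(c) $G(x,0)\in\mathcal C$ for all $x\in\mathcal C$.*

*Proof.* (a) The successor of $x\in\mathcal X_i$ is $x^+=F_i(x)+B_iK_i([x]_\eta-x)$. For small $\eta\le1$, it lies in $\mathcal Y_i$ in either quantization case, and hence in $\mathcal X_j$ for some $j\in\mathcal S_i$. Since $V_j$ is quadratic and $F_i$ is affine, (2) gives

$$V(x^+)\le V(x)-\gamma|x|^2+c(1+|x|)\eta\le\Bigl(1-\frac{\gamma}{2\beta}\Bigr)V(x)+c'\eta,$$

where $c,c'$ do not depend on $x$ or $\eta$. We may assume $\gamma\le\beta$. Iterating and using (2), we obtain (5).

(b) Put $r_1:=r_0/(2c_1)$, and choose $\eta$ and $T_0$ with $c_1\sqrt\eta\le r_1/4$ and $c_1\vartheta^{T_0}\le1/4$. By (5), the solutions from $\mathbf X\cap\mathbf B_{r_1}$ remain in $\mathbf B_{r_0}$, so they solve (3), and they lie in $\mathbf B_{r_1/2}$ at time $T_0$. They involve finitely many grid points, and hence finitely many input sequences of length $T_0$. Dividing these by $r_1$ gives $\mathcal U_0$. The uniform distribution on $\mathcal U_0$ shows that $p_{T_0}>0$.

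(c) For small $x\in\mathcal C_i$, we have $A_ix=F_i(x)+B_iK_i(-x)\in\mathcal Y_i\cap\mathbf B_{r_0}\subset\mathcal C$. Homogeneity gives the claim. ∎

The next lemma shows that the size of the target in (4) hardly matters.

**Lemma 3.2.** *Let Assumption 2.1 hold and let $r\ge1$. Suppose that, under some distribution on $\mathbb R^{mT}$, each $x\in\mathcal C\cap\mathbf B_1$ is steered into $\mathbf B_r$ with probability at least $p>0$. Then*

$$TR^*\le\log(1/p)+\lceil\log r\rceil\log\#\mathcal U_0.$$

*Proof.* Let $t:=\lceil\log r\rceil$. Append the inputs $2^t\mathbf u^1,2^{t-1}\mathbf u^2,\dots,2\mathbf u^t$, where the $\mathbf u^j$ are independent and uniform on $\mathcal U_0$. By homogeneity, $p_{T+tT_0}\ge p(\#\mathcal U_0)^{-t}$. The claim follows from (4) and $R^*\ge0$. ∎

We now replace a random input by a finite codebook that serves every state. Discretizing the states would not work, because nearby states can have very different solutions. Instead we combine the polyhedral structure with the double sampling argument of Vapnik and Chervonenkis [14], as used for $\varepsilon$-nets in [15].

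**Lemma 3.3.** *Let Assumption 2.1 hold and let $R'>R^*$. For arbitrarily large $T$, there exists $\mathcal U\subset\mathbb R^{mT}$ with $0\in\mathcal U$ and $\#\mathcal U\le2^{R'T}$ such that each $x\in\mathcal C\cap\mathbf B_1$ is steered into $\mathbf B_{1/2}$ by a member of $\mathcal U$.*

*Proof.* Call $\mathbf u$ *good* for $x\in\mathcal C\cap\mathbf B_1$ if it steers $x$ into $\mathbf B_1$. By (4), there exist $T_1$, a number $\bar p>2^{-R'T_1}$, and a distribution on $\mathbb R^{mT_1}$ under which the input is good for each $x$ with probability at least $\bar p$. Let $\nu$ be the product of $\ell\ge3$ copies of this distribution. Under $\nu$, the input is good for each $x$ with probability at least $p:=\bar p^{\,\ell}$.

Along a fixed mode sequence, each $x_k$ is linear in $(x,\mathbf u)$. Substitute these linear maps, for all mode sequences of length at most $\ell T_1$, into the inequalities that define the cones $\mathcal C_i$ and the cube $\mathbf B_1$. This gives $J$ affine functions of $(x,\mathbf u)$, with $\log J=O(\ell)$. Their signs determine the actual modes one after another, and hence whether $\mathbf u$ is good for $x$.

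Put $Q:=\lceil\ell^2/p\rceil$ and draw $\mathbf u^1,\dots,\mathbf u^{2Q}$ independently from $\nu$. Let $I(x)$ be the set of $j$ such that $\mathbf u^j$ is good for $x$. Consider the events

- $E_1$: some $x\in\mathcal C\cap\mathbf B_1$ satisfies $I(x)\subset\{Q+1,\dots,2Q\}$;
- $E_2$: some $x\in\mathcal C\cap\mathbf B_1$ satisfies this inclusion and $\#I(x)\ge\ell^2/2$.

Both are projections of finite unions of polyhedra, and hence are Borel sets.

Condition on $\mathbf u^1,\dots,\mathbf u^Q$ for which $E_1$ occurs, and fix a corresponding $x$. Then $\#I(x)$ is binomial with mean at least $\ell^2\ge8$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. Therefore $\Pr(E_1)\le2\Pr(E_2)$.

Next, exchange $\mathbf u^j$ and $\mathbf u^{Q+j}$ with probability $1/2$, independently for $j=1,\dots,Q$. This preserves the law of the sample. For a fixed sample, $I(x)$ is determined by the signs of $2QJ$ affine functions of $x$, so it takes at most $(4QJ+1)^n$ values; see the Appendix. A fixed index set $I$ ends up in the second half with probability at most $2^{-\#I}$. Hence

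$$\Pr(E_1)\le2(4QJ+1)^n\,2^{-\ell^2/2}.$$

Since $\log(QJ)=O(\ell)$, the right side is less than one for large $\ell$. Thus there are $Q$ inputs among which every $x\in\mathcal C\cap\mathbf B_1$ has a good one.

Concatenate each of them with each member of $\mathcal U_0$, and add the zero sequence. The resulting set has length $T=\ell T_1+T_0$ and at most $Q\,\#\mathcal U_0+1$ members. This number is below $2^{R'T}$ for large $\ell$, because $\bar p>2^{-R'T_1}$. ∎

The exponentially many mode sequences enter only through $\log J$. They enlarge the codebook by a polynomial factor, which has no effect on the rate.

### B. Encoding strategy

**Theorem 3.4.** *Let the PWA system (1) satisfy Assumption 2.1, and define $R^*$ by (4).*

*(a) For every channel of rate $R>R^*$, there exist a strategy and constants $c>0$ and $\rho,\theta\in(0,1)$ such that, for all $x_0\in\mathbf X$ and $k\ge0$,*

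$$x_k\in\mathbf X,\qquad|x_k|\le c\rho^k\max\{|x_0|,|x_0|^\theta\}.\tag{6}$$

*The start-up word is empty for $x_0$ in a neighborhood of the origin, and has at most $c\log^2(2+|x_0|)$ bits otherwise.*

*(b) If $R<R^*$, then for every strategy and every $\delta>0$, some solution starting in $\mathbf X\cap\mathbf B_\delta$ leaves $\mathbf X\cap\mathbf B_{r_0}$.*

*Proof.* (a) Fix $R'\in(R^*,R)$. Take $T$ and $\mathcal U$ from Lemma 3.3, with $T$ so large that any $T$ consecutive symbols can carry $2^{R'T}$ messages. Since $\mathcal U$ is finite, there exists $\Gamma\ge1$ such that all solutions of (3) from $\mathcal C\cap\mathbf B_1$ under inputs in $\mathcal U$ stay in $\mathbf B_\Gamma$ as long as they are defined. Set

$$a:=\max\Bigl\{1,\max_{i\in\mathcal S_0}\|A_i\|_\infty\Bigr\},\qquad\mu_\ell:=2^{-\ell}r_0/\Gamma,\qquad\delta:=\mu_1a^{-T}.$$

First let $x_0\in\mathbf X\cap\mathbf B_\delta$. On block $\ell$, which consists of the times $\ell T,\dots,(\ell+1)T-1$, we apply the input $\mu_\ell\mathbf u^{[\ell]}$. Here $\mathbf u^{[\ell]}\in\mathcal U$ steers $x_{\ell T}/\mu_\ell$ into $\mathbf B_{1/2}$, and we choose the zero sequence whenever it does so. By induction, $x_{\ell T}\in\mathcal C\cap\mathbf B_{\mu_\ell}$, and the state stays in $\mathcal C\cap\mathbf B_{\Gamma\mu_\ell}\subset\mathbf X\cap\mathbf B_{r_0}$ during the block. In particular, (1) and (3) agree along the solution.

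This input can be produced causally. By Lemma 3.1(c) and the choice of $\delta$, we have $\mathbf u^{[0]}=0$, which requires no message. At time $\ell T$, the encoder knows $x_{\ell T}$ and $\mathbf u^{[\ell]}$. It computes $x_{(\ell+1)T}$ and sends the index of $\mathbf u^{[\ell+1]}$ during block $\ell$.

The construction gives

$$|x_k|_\infty\le2r_0\,2^{-k/T}.\tag{7}$$

As long as the input has been zero, we also have $|x_k|_\infty\le a^k|x_0|_\infty$. If $\ell$ is the first block with a nonzero input, then the zero sequence fails there, so Lemma 3.1(c) yields $\mu_\ell/2<a^{(\ell+1)T}|x_0|_\infty$. Moreover, $|x_k|_\infty\le\Gamma\mu_\ell$ for $k\ge\ell T$. Thus, for all $k$,

$$|x_k|_\infty\le2\Gamma a^Ta^k|x_0|_\infty.\tag{8}$$

Choose $\theta\in(0,1)$ with $\rho:=a^\theta2^{-(1-\theta)/T}<1$. Multiplying the $(1-\theta)$-th power of (7) by the $\theta$-th power of (8), we obtain (6). After increasing $\rho$, we may assume $\rho\ge\vartheta$.

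Now let $|x_0|_\infty>\delta$. Fix $\eta$ in Lemma 3.1(a) with $c_1\sqrt\eta\le\delta/2$, and let $\tau$ be the least integer such that $c_1\vartheta^\tau|x_0|_\infty\le\delta/2$. The encoder computes the first $\tau$ inputs of the feedback in that lemma and describes them in the start-up word. We have $\tau=O(\log(2+|x_0|))$, and by (5) each input takes $O(\log(2+|x_0|))$ bits. Since $x_\tau\in\mathbf X\cap\mathbf B_\delta$, the block strategy can start at time $\tau$.

For $k<\tau$, (5) gives $|x_k|_\infty\le2c_1\vartheta^k|x_0|_\infty$. For $k\ge\tau$, the state is bounded by a constant times $\rho^{k-\tau}$, and the minimality of $\tau$ gives

$$\rho^{-\tau}\le\vartheta^{-\tau}\le\frac{2c_1|x_0|_\infty}{\delta\vartheta}.$$

Hence (6) holds in this case as well.

(b) Suppose that a strategy keeps all solutions from $\mathbf X\cap\mathbf B_\delta$ in $\mathbf X\cap\mathbf B_{r_0}$, where we may assume $\delta\le r_0$. In the first $T$ steps, these solutions use at most $c2^{RT}$ input sequences, with $c$ independent of $T$. Divide the sequences by $\delta$ and choose one uniformly at random. Lemma 3.2 with $r=r_0/\delta$ gives $TR^*\le TR+O(1)$. Therefore $R\ge R^*$. ∎

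**Remark 3.5.** **(a)** The zoom parameter $\mu_\ell$ follows a fixed schedule, so no zooming events have to be signaled. On the other hand, the encoder predicts the state one block ahead. This relies on an exact model and on the absence of disturbances.

**(b)** The start-up word cannot be dropped from the global statement. Consider $x_{k+1}=x_k/2+u_k$ for $|x_k|\le1$ and $x_{k+1}=\lambda x_k+u_k$ otherwise. Assumption 2.1 holds with $V(x)=x^2$, and $R^*=0$. Without a start-up word, the initial states that first enter $[-1,1]$ at time $k$ are covered by $O(2^{Rk})$ intervals of length $2\lambda^{-k}$. If $2^R<\lambda$, the total length over all $k$ is finite, so some solutions never enter $[-1,1]$.

## IV. Data Rates from Lyapunov Functions

By Theorem 3.4, a sufficient rate can be found without constructing a quantizer. It is enough to estimate the success probability of one random input. We use white Gaussian noise, together with the exponential transformation of a cost function that is familiar from stochastic control [16].

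**Theorem 4.1.** *Let Assumption 2.1 hold. Assume that $G(x,u)\in\mathcal C$ for all $x\in\mathcal C$ and $u\in\mathbb R^m$, which is automatic if the origin is interior to $\mathbf X$. Let $W:\mathcal C\to\mathbb R$ be a Borel function with $\alpha_0|x|^2\le W(x)\le\beta_0|x|^2$ for some $\alpha_0,\beta_0>0$. If matrices $L_i$ and $H_i\succ0$ satisfy*

$$W(A_ix+B_iu)+|u|^2\le W(x)+(u-L_ix)^\top H_i(u-L_ix)\tag{9}$$

*for all $i\in\mathcal S_0$, $x\in\mathcal C_i$, and $u\in\mathbb R^m$, then*

$$R^*\le h:=\frac12\max_{i\in\mathcal S_0}\log\det H_i.\tag{10}$$

*In particular, Theorem 3.4(a) holds with $N$ symbols per step whenever $N^2>\max_i\det H_i$.*

*Proof.* Drive (3) with independent standard Gaussian inputs. For $x\in\mathcal C_i$, (9) gives

$$
\begin{aligned}
\mathbb E\,e^{-W(G(x,u))/2}&=(2\pi)^{-m/2}\int e^{-(W(G(x,u))+|u|^2)/2}\,du\\
&\ge e^{-W(x)/2}(2\pi)^{-m/2}\int e^{-v^\top H_iv/2}\,dv\ \ge\ 2^{-h}e^{-W(x)/2}.
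\end{aligned}
$$

Iterating from any $x_0\in\mathcal C\cap\mathbf B_1$, we obtain

$$\mathbb E\,e^{-W(x_T)/2}\ge2p,\qquad p:=\tfrac12e^{-n\beta_0/2}\,2^{-hT}.$$

Since $e^{-W/2}\le1$, the event $e^{-W(x_T)/2}\ge p$ has probability at least $p$. On this event, $\alpha_0|x_T|^2\le2\ln(1/p)=O(T)$. Lemma 3.2 now gives $TR^*\le hT+O(\log T)$, and we let $T\to\infty$. ∎

The Lyapunov function of Assumption 2.1 already provides an inequality of the form (9).

**Corollary 4.2.** *Let Assumption 2.1 hold with $\operatorname{rank}D_i=m$ for $i\in\mathcal S_0$, as is always true in the input quantization case. Fix $\sigma\in(0,1)$, matrices $Z_i\in\mathbb R^{m\times n}$, and a positive $\kappa\ge\max_{i\in\mathcal S_0}\|K_i\|$. Define*

$$\phi:=\max_{i\in\mathcal S_0,\ j\in\mathcal S_i\cap\mathcal S_0}\left(\frac{\|B_i^\top P_jB_i\|}{\sigma\gamma}+\frac{\|B_i^\top P_j(A_i+B_iK_i)-Z_i\|^2}{\sigma(1-\sigma)\gamma^2}\right).$$

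*Then $R^*\le\frac m2\log(1+\kappa^2\phi)$.*

*Proof.* Let $x\in\mathcal C_i$ and $u=K_ix+v$. By the rank condition, $\mu G(x,u)\in\mathcal Y_i\cap\mathbf B_{r_0}$ for small $\mu>0$. Hence $G(x,u)\in\mathcal C_j$ for some $j\in\mathcal S_i\cap\mathcal S_0$. For such $i$ and $j$, (2) extends to $\mathcal C_i$ by homogeneity.

Put $t:=\kappa^2/(\sigma\gamma)$, $W(x):=tx^\top P_ix$ on $\mathcal C_i$, and $E:=B_i^\top P_j(A_i+B_iK_i)-Z_i$. Expanding the squares and using $|K_ix|^2\le\sigma t\gamma|x|^2$, we have

$$
\begin{aligned}
W(G(x,u))+|u|^2-W(x)\le{}&-(1-\sigma)t\gamma|x|^2+2tv^\top Ex\\
&+2v^\top(K_i+tZ_i)x+\bigl(1+t\|B_i^\top P_jB_i\|\bigr)|v|^2.
\end{aligned}
$$

The first two terms on the right sum to at most $t\|E\|^2|v|^2/((1-\sigma)\gamma)$. With $\chi:=1+\kappa^2\phi$, the right side is therefore at most

$$2v^\top(K_i+tZ_i)x+\chi|v|^2\le\chi\bigl|v+\chi^{-1}(K_i+tZ_i)x\bigr|^2.$$

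Thus (9) holds with $H_i=\chi I$ and $L_i=K_i-\chi^{-1}(K_i+tZ_i)$. ∎

**Remark 4.3.** **(a)** Let $m=1$, $Z_i=0$, and $\kappa=\max_{i\in\mathcal S_0}\|K_i\|$. With $\gamma_i=\gamma$ and $\delta_{ij}=\sigma$, the hypotheses of [13, Theorem 3.3] force the number $N$ of quantization levels to satisfy $N^2>(\beta/\alpha)\kappa^2\phi$. Corollary 4.2 requires $N^2>1+\kappa^2\phi$, without the factor $\beta/\alpha$. If the $P_j$ coincide, a suitable $Z_i$ also removes the second term of $\phi$.

**(b)** For given $L_i$ and piecewise quadratic $W$, the S-procedure yields sufficient conditions for (9) that are linear matrix inequalities in $W$ and $H_i$. For $m=1$, the best bound of this kind is found by semidefinite programming.

**(c)** Lemma 3.3 finds the codebook by random choice. For $m=1$, an explicit one costs at most $1.26$ bits more than (10). Let $H:=\max_iH_i$, which is at least one, as we see by letting $x\to0$ in (9). If $u_k$ is the integer nearest to $L_ix_k$, then

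$$W(x_T)+\sum_{k<T}u_k^2\le W(x_0)+TH/4.$$

The final state is $O(\sqrt T)$ and can be reduced by $O(\log T)$ members of $\mathcal U_0$. To count the input sequences, apply the Gaussian maximum entropy bound to the union of the unit cubes centered at them. This gives the rate $\frac12\log\bigl(2\pi e(\frac H4+\frac1{12})\bigr)\le h+\frac12\log\frac{2\pi e}3$. The same gap is known for entropy-coded quantization of linear plants [17].

## V. Sharpness of the Bound

### A. Linear systems

We first show that (10) loses nothing for linear plants. The relation between the Riccati equation and the unstable eigenvalues used here is classical; see, e.g., [18].

**Proposition 5.1.** *Let $s=1$ and $\mathbf X=\mathbb R^n$, and let $(A,B)$ be stabilizable. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, then both $R^*$ and the infimum of the bounds (10) equal $\sum_l\log^+|\lambda_l|$.*

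*Proof.* For $\varepsilon>0$, let $P\succ0$ be the stabilizing solution of the Riccati equation with state weight $\varepsilon I$ and input weight $I$. Put $W(x):=x^\top Px$, $H:=I+B^\top PB$, and $L:=-H^{-1}B^\top PA$. Then

$$W(Ax+Bu)+|u|^2+\varepsilon|x|^2=W(x)+(u-Lx)^\top H(u-Lx),$$

so Assumption 2.1 and (9) hold. Extend this identity to Hermitian forms and substitute $x=\Phi u$, where $\Phi:=(zI-A)^{-1}B$ and $|z|=1$. Since $Ax+Bu=zx$, we obtain

$$(I-L\Phi)^*H(I-L\Phi)=I+\varepsilon\Phi^*\Phi.$$

We have $\det(I-L\Phi)=\det(zI-A-BL)/\det(zI-A)$, and $A+BL$ is Schur stable. Jensen's formula therefore gives

$$\log\det H=2\sum_l\log^+|\lambda_l|+\frac1{2\pi}\int_{|z|=1}\log\det(I+\varepsilon\Phi^*\Phi)\,|dz|.$$

The integrand has at most logarithmic singularities, so the integral tends to zero as $\varepsilon\to0$ by dominated convergence.

Conversely, no strategy of rate below $\sum_l\log^+|\lambda_l|$ keeps the solutions from a ball uniformly bounded [1]. By Theorem 3.4(a), $R^*$ is at least this number. ∎

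### B. PWA systems with almost no expansion

For linear plants, and for switched plants with observed modes [5], the required rate comes from expansion. The next theorem shows that discontinuities alone can require the whole rate (10). In its proof, the plant forces the decoder to reproduce a sequence of parameters with small mean-square error, as in Shannon's rate-distortion problem for a Gaussian source [19].

**Theorem 5.2.** *For all $h,\varepsilon>0$, there exists a PWA system with $\mathbf X=\mathbb R^4$ and $m=1$ such that*

1. *Assumption 2.1 holds, and (9) holds with $H_i=2^{2h}$;*
2. *the joint spectral radius of $\{A_1,\dots,A_s\}$ is at most $1+\varepsilon$;*
3. *$h-\varepsilon\le R^*\le h$.*

*Proof.* Put $H:=2^{2h}$. For an integer $\ell\ge2$, let $q:=2\ell^2+1$ and $\omega:=\ell^{-5}$. The state is $x=(w,y,z)$ with $w=(w^{(1)},w^{(2)})\in\mathbb R^2$. If $0\le w^{(1)}<w^{(2)}$, define

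$$j:=\Bigl\lfloor\frac{qw^{(1)}}{w^{(2)}}\Bigr\rfloor,\qquad b:=\frac{j-\ell^2}{\ell},\qquad w^+:=\frac1{4q}\bigl(qw^{(1)}-jw^{(2)},\ w^{(2)}\bigr).$$

Otherwise let $b:=0$ and $w^+:=0$. Set $d:=\min\{\lfloor\ell y^2/z^2\rfloor/\ell,\ \ell\}$ if $z\ne0$, and $d:=0$ if $z=0$. The remaining equations are

$$y^+:=bz+u,\qquad z^+:=az,\qquad a:=\sqrt{1+\omega\,(d-b^2/H-1/\ell)}.$$

This system is linear on each of finitely many polyhedral cones. Note that $|b|\le\ell$, $|d-b^2/H-1/\ell|\le2\ell^2$, and $3/4\le a^2\le1+\ell^{-4}$.

To prove 1, define

$$V(x):=|w|^2+(H-1)(y^2+z^2/\omega),\qquad K_ix:=-(1-1/H)bz.$$

Direct expansion gives

$$V(x^+)+u^2-V(x)-H(u-K_ix)^2=|w^+|^2-|w|^2+(H-1)(dz^2-y^2-z^2/\ell).$$

Here $|w^+|\le|w|/2$. Since $dz^2\le y^2$ and $d\le\ell$, we also have $dz^2\le(1-\frac1{2\ell^2})y^2+\frac1{2\ell}z^2$. Hence the right side is at most $-\gamma|x|^2$ for some $\gamma>0$. This proves 1, and Theorem 4.1 gives $R^*\le h$.

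Each $A_i$ is block diagonal. Its $w$-block has norm at most $1/2$, and its $(y,z)$-block is $\begin{bmatrix}0&b\\0&a\end{bmatrix}$. Any product of $k$ such matrices has norm at most $2\ell(1+\ell^{-4})^{k/2}$. This proves 2 for large $\ell$.

It remains to bound $R^*$ from below. Fix $T\ge2$ and $\mathbf u\in\mathbb R^T$. Take the random initial state

$$w_0=\Bigl(\sum_{k<T}j_kq^{-k-1},\ 1\Bigr),\qquad y_0=0,\qquad z_0=1,$$

which lies in $\mathbf B_1$. The digits $j_k\in\{0,\dots,q-1\}$ are independent and are distributed so that $b_k=(j_k-\ell^2)/\ell$ satisfies

$$\Pr(b_k=b)=e^{-b^2/H}/\zeta,\qquad\zeta:=\sum_be^{-b^2/H}.$$

The sum runs over the $q$ possible values of $b$. By construction, $b_k$ is the value of $b$ at time $k$.

The ratio $c_k:=u_k/z_k$ depends only on $b_0,\dots,b_{k-1}$, and $y_{k+1}/z_{k+1}=(b_k+c_k)/a_k$. Using $a_k^2\le1+\ell^{-4}$, we obtain

$$d_{k+1}\ge\psi_k-2/\ell,\qquad\psi_k:=\min\{(b_k+c_k)^2,\ell\}.$$

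Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we also have $\omega^{-1}\ln a_k^2\ge d_k-b_k^2/H-5/\ell$. Summing over $k<T$ yields

$$\omega^{-1}\ln z_T^2\ge\Psi-\ell^2-7T/\ell,\qquad\Psi:=\sum_{k=0}^{T-2}(\psi_k-b_k^2/H).$$

On a grid of spacing $1/\ell$, the sum of $e^{-(b+c)^2}$ is at most $1+\ell\sqrt\pi$ for every $c$. Therefore

$$\mathbb E\bigl[e^{-\psi_k+b_k^2/H}\mid b_0,\dots,b_{k-1}\bigr]\le\frac{1+\ell\sqrt\pi+qe^{-\ell}}{\zeta}=:\Lambda,$$

and $\mathbb E\,e^{-\Psi}\le\Lambda^{T-1}$. If $x_T\in\mathbf B_1$, then $\Psi\le\ell^2+7T/\ell$. Markov's inequality gives

$$\Pr(x_T\in\mathbf B_1)\le e^{\ell^2+7T/\ell}\Lambda^{T-1}.$$

This holds for every $\mathbf u$. Averaging over any distribution $\nu$ shows that $p_T$ obeys the same bound. Using $p_T^k\le p_{kT}$ and letting $k\to\infty$, we conclude that

$$R^*\ge\log(1/\Lambda)-(7\log e)/\ell.$$

As $\ell\to\infty$, the Riemann sum $\zeta/\ell$ tends to $\sqrt{\pi H}$. Thus $\Lambda\to H^{-1/2}=2^{-h}$, which proves 3 for large $\ell$. ∎

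## VI. Numerical Example

We revisit the six-mode plant on $\mathbf X=[-1,1]^2$ in [13, Section VI], where gains satisfying Assumption 2.1 are designed. The quantizer used there has error at most $0.01$ in each coordinate. It therefore takes at least $10^4$ values, and the mode is sent as well.

Write $x=(y,z)$. The local model has two distinct pairs of matrices:

$$A_{\rm I}=\begin{bmatrix}2&0\\-1&1\end{bmatrix},\ B_{\rm I}=\begin{bmatrix}-1\\0.5\end{bmatrix}\ \ (|y|\le|z|),\qquad A_{\rm II}=\begin{bmatrix}0.5&-0.1\\1&2\end{bmatrix},\ B_{\rm II}=\begin{bmatrix}0\\1\end{bmatrix}\ \ (|z|\le|y|).$$

The assignment of the boundaries does not matter below. For $W(x)=4|x|^2$, the two modes satisfy, respectively,

$$
\begin{aligned}
W(x)+6\bigl(u-\tfrac{5y-z}3\bigr)^2-W(x^+)-u^2&=\tfrac23(y+z)^2,\\
W(x)+5(u+0.8y+1.6z)^2-W(x^+)-u^2&=1.4(y-z)^2+0.8y^2-0.64z^2.
\end{aligned}
$$

Each right side is nonnegative on the corresponding region. Theorem 4.1 gives $R^*\le\frac12\log6$, so three symbols per step suffice.

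We can lower this bound by steering to a periodic orbit, a device also used in [9]. The inputs $-1$ and $-0.1$ produce the orbit

$$\xi=(1,0.5)\ \to\ (0.45,1)\ \to\ \xi.$$

A small state is brought close to $\xi$ by the inputs $(1,-1)$ if it is in mode II, and by $(-1,1,0.1)$ if it is in mode I. The orbit and the intermediate states of these two paths avoid the switching boundaries.

Over one period, a small deviation from $\xi$ obeys a linear system with the invertible input matrix $[A_{\rm I}B_{\rm II}\ \ B_{\rm I}]$ and the state matrix $A_{\rm I}A_{\rm II}$, whose eigenvalues are $2$ and $1.1$. Let $R'>\log2.2$. By Proposition 5.1 and Theorem 3.4(a), $O(2^{R't})$ input sequences keep all small deviations uniformly bounded for $t$ periods. By linearity, we can scale the deviations and the input corrections so that the modes continue to alternate.

Hence $O(2^{R'T/2})$ sequences of length $T$ keep all solutions of (3) from a small cube in a fixed bounded set. Lemma 3.2, applied as in the proof of Theorem 3.4(b), gives

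$$R^*\le\tfrac12\log2.2<0.57.$$

Thus one bit per step, after a start-up word of bounded length, achieves (6) on all of $\mathbf X$.

## VII. Conclusion

For noiseless PWA systems satisfying Assumption 2.1, we have identified the critical data rate for stabilization when the decoder does not observe the mode. We have bounded this rate by a log-determinant obtained from a dissipation inequality. The bound is arbitrarily tight for linear plants and for a family of plants with almost no expansion. It is not claimed to be exact for every plant, and we have not treated the boundary case $R=R^*$. The computation of $R^*$ in general and the effect of disturbances remain to be studied.

## Appendix

We include a proof of the standard counting bound used in Lemma 3.3.

**Proposition A.** *Any $K$ affine functions on $\mathbb R^n$ produce at most $(2K+1)^n$ sign vectors in $\{-,0,+\}^K$.*

*Proof.* Let $S(K,n)$ be the largest possible number, so that $S(0,n)=S(K,0)=1$. Each sign vector of the first $K-1$ functions defines a convex cell. If the last function takes more than one sign on a cell, then the cell meets its zero hyperplane and splits into at most three parts. At most $S(K-1,n-1)$ cells meet this hyperplane. By induction,

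$$S(K,n)\le(2K-1)^n+2(2K-1)^{n-1}\le(2K+1)^n.\qquad∎$$
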